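\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\ex}{\mathbf{e}_x}
\newcommand{\ey}{\mathbf{e}_y}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{The role of spanwise actuators in the stabilization of layered two-phase fluids in a channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
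\maketitle

\begin{abstract}
We consider the Cahn--Hilliard--Navier--Stokes system in a three dimensional periodic channel, near a Poiseuille flow carrying a nonconstant layered concentration of zero chemical potential. The only control is the tangential velocity of the walls, and we ask whether its direction matters. With both tangential components on both walls, every such state is locally exponentially stabilizable in open loop against mass preserving perturbations, for all coefficients, periods and flow rates. The controls have the size of the fourth root of the perturbation. If the profile has at least three interfaces and the periods are short enough, then this exponent is optimal and no two dimensional motion achieves even Lyapunov stability. In the same regime, streamwise actuators of zero streamwise mean cannot achieve stability in a sufficiently smooth norm.
\end{abstract}

\section{Presentation of the model and the main results}

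We study a mixture of two incompressible fluids in the channel $(x,y,z)\in\R\times(0,1)\times\R$, governed by model H \cite{HH,GPV}:
\begin{equation}\label{model}
\left\{\begin{aligned}
&\mathbf V_t-\nu\Delta \mathbf V+(\mathbf V\cdot\nabla)\mathbf V+\nabla p=\kappa\mu\nabla\varphi,\qquad \dv \mathbf V=0,\\
&\varphi_t+\mathbf V\cdot\nabla\varphi=\rho\Delta\mu,\qquad \mu=-\varepsilon\Delta\varphi+\alpha F'(\varphi).
\end{aligned}\right.
\end{equation}
Here $\mathbf V$ is the velocity, $\varphi$ the concentration, $\mu$ the chemical potential, and $F(\varphi)=\frac14(\varphi^2-1)^2$. The constants $\nu,\kappa,\rho,\varepsilon,\alpha$ are positive. The flow has period $L_1$ in the streamwise variable $x$ and $L_2$ in the spanwise variable $z$. On the walls,
\begin{equation}\label{bc}
\mathbf V|_{y=0}=(S_1,0,S_3),\qquad \mathbf V|_{y=1}=(T_1,0,T_3),\qquad \varphi_y=(\Delta\varphi)_y=0 .
\end{equation}
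The functions $\mathbf S=(S_1,S_3)$ and $\mathbf T=(T_1,T_3)$ of $(t,x,z)$ are the controls.

The target is the one proposed by Munteanu \cite{M}. Its velocity is $U\ex$, with $U=C_Uy(1-y)$ and $C_U\ge0$. Its concentration is a nonconstant solution of
\begin{equation}\label{profile}
-\varepsilon\varphi_*''+\alpha(\varphi_*^3-\varphi_*)=0\ \text{ in }(0,1),\qquad \varphi_*'(0)=\varphi_*'(1)=0 .
\end{equation}
Let $n\ge1$ be the number of zeros of $\varphi_*$, which we call \emph{interfaces}. By the phase portrait, $\varphi_*$ extends to an even analytic function with $|\varphi_*|<1$ and $\varphi_*(y+\frac1n)=-\varphi_*(y)$. The zeros of $\varphi_*'$ are the multiples of $1/n$, and they are simple. Such a profile exists whenever $\alpha>\varepsilon n^2\pi^2$.

Put $\cL=-\varepsilon\Delta+\alpha F''(\varphi_*)$. The fluctuations $\bu=(u,v,w)=\mathbf V-U\ex$ and $\theta=\varphi-\varphi_*$ satisfy
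\begin{equation}\label{sys}
\left\{\begin{aligned}
&\bu_t-\nu\Delta\bu+U\bu_x+vU'\ex+(\bu\cdot\nabla)\bu+\nabla q=\dv\sigma,\qquad\dv\bu=0,\\
&\theta_t+(U\ex+\bu)\cdot\nabla\theta+\varphi_*'v=\rho\Delta\mu,\qquad \mu=\cL\theta+\alpha(3\varphi_*\theta^2+\theta^3),
\end{aligned}\right.
\end{equation}
where $\sigma=-\varepsilon\kappa(\nabla\varphi\otimes\nabla\varphi-\nabla\varphi_*\otimes\nabla\varphi_*)$. The mean pressure gradient is fixed, so $q$ is periodic. By a solution we mean a distributional solution of \eqref{sys}, \eqref{bc} on the time interval $[0,\infty)$ with
$$\bu\in C(L^2)\cap L^2_{loc}(H^1),\qquad \theta\in H^1_{loc}(L^2)\cap L^2_{loc}(H^4).$$
We write $\langle f\rangle$ for the mean of $f$ in $(x,z)$, $f_{\neq}=f-\langle f\rangle$ and $\int f=\int_0^1\langle f\rangle\,dy$. Norms refer to this measure, and $\|\cdot\|$ is the $L^2$ norm. Note that $\langle v\rangle=0$ and that $\int\theta$ is conserved. The initial data are therefore taken in
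$$\mathcal V=\Big\{(\bu,\theta)\in H^1\times H^2:\ \dv\bu=0,\ \ {\textstyle\int}\theta=0,\ \ \bu=0\text{ and }\theta_y=0\text{ on the walls}\Big\}.$$

The actuators in \cite{M} are streamwise ($S_3=T_3=0$) and have zero mean in $x$. They are designed for a modified linearization, in which $F''(\varphi_*)$ is replaced by its mean, assumed nonnegative, and $\varphi_*$ by its antisymmetric part. Krstic and Munteanu \cite{KM} stabilize the true linearization in two dimensions at any rate. They use four inputs, among them the contact angle and the flux of $\varphi$ through the wall. Approximate controllability of the nonlinear system by a distributed scalar forcing is proved in \cite{HMW}.

With the controls \eqref{bc}, a linear theory cannot suffice. In the true linearization $\langle\theta\rangle_t=\rho(\cL\langle\theta\rangle)_{yy}$ whatever the walls do, and this equation is unstable when there are several interfaces. One has to use the nonlinear terms, and this raises the question of the present work: \emph{are streamwise actuators, or two dimensional motions, as effective as general tangential ones?} The answer is negative. We begin with what general tangential actuators can do.

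\begin{theorem}\label{t1}
Let the coefficients, the periods and $C_U\ge0$ be arbitrary, and let $\varphi_*$ be any nonconstant solution of \eqref{profile}. There are $a_0,C,\eta>0$ with the following property. For every $X^o\in\mathcal V$ of norm $a\le a_0$ there are controls $\mathbf S,\mathbf T$ and a strong solution with initial value $X^o$ such that
$$\|\bu(t)\|_{H^1}+\|(\mathbf S,\mathbf T)(t)\|_{L^\infty}\le Ca^{1/4}e^{-\eta t},\qquad\|\theta(t)\|_{H^2}\le Ca^{1/2}e^{-\eta t},\qquad t\ge0 .$$
The controls are smooth in $t$ and take values in a fixed finite dimensional space of trigonometric polynomials in $(x,z)$.
\end{theorem}

The second result is a necessary condition for keeping $\varphi$ near $\varphi_*$. Let $\cO_d=\{d<y<1-d\}$.

\begin{theorem}\label{t2}
Suppose that $n\ge3$. There are $\lambda>0$, $d\in(0,\frac12)$ and a smooth function $e(y)$ with $(0,e)\in\mathcal V$ such that, for each $M>0$, there are $\delta,C>0$ with the following property. Let $L_1,L_2\le2\pi$ and $a>0$. Let $(\bu,\theta)$ be a solution with initial value $(0,ae)$ and arbitrary controls, such that
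\begin{equation}\label{held}
\|\theta(t)\|_{L^\infty}\le\delta,\qquad\|\bu(t)\|_{L^4(\cO_d)}\le M,\qquad t\ge0 .
\end{equation}
Then
\begin{equation}\label{main}
a+\int_0^\infty e^{-\lambda t}\|\theta\|_{H^2}^2\,dt\le C\int_0^\infty e^{-\lambda t}\Big(\|\theta_{\neq}\|^2+\|\bu\|^4_{L^4(\cO_d)}\Big)dt .
\end{equation}
The term containing $\bu$ can be omitted in each of the following cases:
\begin{itemize}
\item[(i)] the solution does not depend on $z$;
\item[(ii)] $S_3=T_3=0$, the functions $S_1,T_1$ have zero mean in $x$ for all $(t,z)$, and the space-time derivatives of $(\bu,\theta)$ of order at most $33$ are bounded by $\delta$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $n\ge3$. For each $M>0$ there are $L_0,c>0$ such that, if $L_1,L_2\le L_0$ and $a>0$, no solution of type (i) or (ii) starting from $(0,ae)$ satisfies \eqref{held}. Any other solution starting from $(0,ae)$ and satisfying \eqref{held} has $\sup_t\|\bu(t)\|_{L^4(\cO_d)}\ge ca^{1/4}$.
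\end{corollary}

Thus, for $n\ge3$ and short periods, the exponent $\frac14$ in Theorem \ref{t1} is optimal. Moreover, the layered perturbations $(0,ae)$ are removed by a three dimensional motion, while no two dimensional motion keeps them small in $H^1\times H^2$. In case (i) no bound is imposed on the size or the frequency of the controls. Case (ii) is the class of actuators of \cite{M}.

The results have two limitations. The controls of Theorem \ref{t1} are open loop. Also, $L_0$ depends on the coefficients and on $C_U$ and is not computed, so we do not decide whether streamwise actuators suffice when the periods are $2\pi$.

Let us describe the approach. Theorem \ref{t1} uses the solutions of Squire's equation \cite{Sq} with $v=0$, which do not act on $\varphi$ at the linear level. Two such waves, sent from opposite walls, collide at a depth of our choice and exert a force there. At second order this force stirs the mixture, and at fourth order the stirring changes $\langle\theta\rangle$. The power series method is due to Coron and Cr\'epeau \cite{CC}. Its closest use is by Chowdhury and Ervedoza \cite{CE}, who obtain any decay rate for a single fluid at rest in a plane channel, by a normal control and a second order expansion. The production of low modes from pairs of other modes is in the spirit of Agrachev and Sarychev \cite{AS}. No unique continuation property at the wall is needed.

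Theorem \ref{t2} is a quadratic obstruction. Obstructions to local null controllability by small scalar controls were found by Marbach \cite{Ma} and Beauchard and Marbach \cite{BM} in small time, and by Nguyen and Tran \cite{NT} in every finite time. The interpolation argument for case (ii) is of the kind used in \cite{BM}. To allow large controls and an infinite horizon, we build an instability function in the manner of Chetaev. Near the walls it is a Casimir, as in Arnold's method, so that stirring there does not change it.

\section{Fourier decomposition and the stabilizing controls}

We identify functions on $(0,1)$ with even $2$-periodic functions. On those of mean zero, the operator $\rho\,\partial_y^2\cL$ is self-adjoint in $H^{-1}$, bounded above, and has compact resolvent. Let $(\lambda_j,e_j)_{j\geq1}$ be a complete system of eigenpairs, and let $\psi_j$ be the even periodic function of mean zero with $-\psi_j''=e_j$. These functions are analytic, and we normalize them by $\int e_i\psi_j=\delta_{ij}$. For an interval $I$ put
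$$\cB_I(f)=\int_I\big(\varepsilon f'^2+\alpha F''(\varphi_*)f^2\big)dy,\qquad \cB=\cB_{(0,1)} .$$
Then
\begin{equation}\label{spec}
\rho\cL\psi_j''=\lambda_j\psi_j+\text{const},\qquad\rho\,\cB\Big(\sum c_je_j\Big)=-\sum\lambda_jc_j^2 .
\end{equation}
We call the intervals $(\frac{i-1}n,\frac in)$ \emph{laps}.

\begin{lemma}\label{sign}
If $\psi\neq0$ is a real combination of the $\psi_j$ with $\lambda_j\ge0$, then $\varphi_*'\psi'$ takes both signs on $(0,1)$.
\end{lemma}

\begin{proof}
Let $I$ be a lap. We first check that $\cB_I(f)>0$ if $0\ne f\in H^1(I)$ and $\int_If=0$. This is the classical stability of a monotone profile (compare \cite{GN}). The second Neumann eigenfunction of $\cL$ on $I$ is odd about the midpoint and vanishes only there. The same is true of $\varphi_*$. Pairing this eigenfunction with $\cL\varphi_*=2\alpha\varphi_*^3$ shows that the second eigenvalue is positive. Hence $\cB_I$ cannot be nonpositive on a plane.

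The function $h=1-\varphi_*^2>0$ satisfies the Neumann conditions, and the first integral of \eqref{profile} gives $\cL h=-\alpha(1-\varphi_*(0)^2)^2$. So $\cB_I(h)<0$, and $h$ is $\cB_I$-orthogonal to $f$. It follows that $\cB_I(f)>0$.

If $\varphi_*'\psi'$ had one sign, $\psi'$ would vanish at the endpoints of all laps. Then $\psi''$ would have mean zero on each lap, and $\cB(\psi'')>0$. This contradicts \eqref{spec}.
\end{proof}

Let $\mathbb P$ be the Leray projector. Let $\mathcal H$ be the product of its range with the space of $L^2$ functions of mean zero. For $X=(\bu,\theta)$, system \eqref{sys} reads $X_t=\bA X+\bN(X)$, where
\begin{align*}
\bA X&=\Big(\mathbb P\big[\nu\Delta\bu-U\bu_x-vU'\ex+\kappa\varphi_*'(\cL\theta)\ey\big],\ \rho\Delta\cL\theta-U\theta_x-\varphi_*'v\Big),\\
\bN(X)&=\Big(-\mathbb P\big[(\bu\cdot\nabla)\bu+\varepsilon\kappa\Delta\theta\nabla\theta\big],\ -\bu\cdot\nabla\theta+\rho\alpha\Delta(3\varphi_*\theta^2+\theta^3)\Big).
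\end{align*}
We write the quadratic part of $\bN$ as $\bB(X,X)$, with $\bB$ symmetric.

With zero controls, $\bA$ is a lower order perturbation of the self-adjoint operator $(\nu\mathbb P\Delta,-\rho\varepsilon\Delta^2)$. So it has compact resolvent and generates an analytic semigroup with maximal $L^2$ regularity and trace space $\mathcal V$. Let $\Pi$ be its spectral projection for $\{\Re\lambda\ge0\}$, and let $\cE$ be the finite dimensional range of $\Pi$. Put
$$\mathcal Gf(t)=\int_0^te^{(t-s)\bA}(I-\Pi)f\,ds-\int_t^\infty e^{(t-s)\bA}\Pi f\,ds,\qquad Jf=\int_0^\infty e^{-t\bA}\Pi f\,dt .$$
Let $\mathcal F=e^{-\eta t}L^2(\R_+;\mathcal H)$. Let $\mathcal Z$ consist of those $X$ in $e^{-\eta t}\big(L^2(\R_+;H^2\times H^4)\cap H^1(\R_+;\mathcal H)\big)$ with $\theta_y=(\Delta\theta)_y=0$ on the walls. For small $\eta>0$ the map $\mathcal G:\mathcal F\to\mathcal Z$ is bounded. Moreover $\mathcal Z\subset e^{-\eta t}C_b(H^1\times H^2)$, and by Sobolev embedding $\bN:\mathcal Z\to\mathcal F$ is a continuous polynomial.

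\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{t1}.}} The operator $\bA$ preserves the Fourier modes $e^{\ii m\cdot\mathbf x}$, where $\mathbf x=(x,z)$ and $m=(k,l)\in\frac{2\pi}{L_1}\mathbb Z\times\frac{2\pi}{L_2}\mathbb Z$. We treat three ranges of $m$ and then return to the nonlinear system.

\medskip
\noindent\textbf{1. The case of large $|m|$.} Put $Q=|m|$ and $D=\partial_y^2-Q^2$. After elimination of the pressure, the linear system with sources becomes
\begin{equation}\label{OS}
\left\{\begin{aligned}
&(\partial_t+\ii kU-\nu D)Dv-\ii kU''v+\kappa Q^2\varphi_*'\cL\theta=f,\\
&(\partial_t+\ii kU-\rho D\cL)\theta+\varphi_*'v=g,
\end{aligned}\right.
\end{equation}
with $v=v'=\theta'=\theta'''=0$ at $y=0,1$.

\begin{lemma}\label{high}
There is $Q_0$ such that $\Pi$ vanishes on the modes with $Q\ge Q_0$. For these modes, the solution of \eqref{OS} with zero initial value satisfies
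$$Q^4\|v\|_{L^2_{t,y}}+Q^8\|\theta\|_{L^2_{t,y}}\le C\big(\|f\|_{L^2_{t,y}}+Q^4\|g\|_{L^2_{t,y}}\big),$$
with $C$ independent of $m$.
\end{lemma}

\begin{proof}
We have $Q^2\|v\|\le\|Dv\|$ and $Q\|v'\|\le\|Dv\|$, and likewise for $\theta$. Test the equations with $-v$ and $\theta$. For large $Q$ we get
\begin{align*}
\tfrac d{dt}\big(\|v'\|^2+Q^2\|v\|^2\big)+\nu\|Dv\|^2&\le C\|D\theta\|^2+CQ^{-4}\|f\|^2,\\
\tfrac d{dt}\|\theta\|^2+\rho\varepsilon\|D\theta\|^2&\le CQ^{-8}\|Dv\|^2+CQ^{-4}\|g\|^2 .
\end{align*}
Integrating in time and inserting each inequality in the other gives the estimate. If $f=g=0$, the first inequality plus $Q^4$ times the second gives exponential decay. The remaining unknown, $lu-kw$, solves a damped heat equation with Dirichlet conditions and source $-lU'v$, so it decays too.
\end{proof}

We call $m$ \emph{high} if $|m|\ge Q_0$, and \emph{low} if $0<|m|<Q_0$. Accordingly $\cE=\cE_0\oplus\cE_1$, where $\cE_0$ lies in the mode $m=0$ and $\cE_1$ in the low modes.

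For a wave vector $p=(k,l)\neq0$, identified with $(k,0,l)$, put $p^\perp=(l,0,-k)$. A \emph{Squire wave} is a field
\begin{equation}\label{squire}
W=\Re\big(b(t,y)e^{\ii p\cdot\mathbf x}\big)p^\perp,\qquad b_t+\ii kUb=\nu(b_{yy}-|p|^2b),
\end{equation}
whose amplitude $b$ is smooth on $\R\times[0,1]$, vanishes for $t\le0$, and decays exponentially with all its derivatives. We also write $W$ for $(W,0)$. It solves the linearized system with its own tangential boundary values, and $\bB(W,W)=0$. The next lemma makes two such waves collide at a given depth.

\begin{lemma}\label{collide}
Let $p^\pm=(k^\pm,l^\pm)$ depend on a parameter $K\to\infty$ in such a way that $|p^\pm|-K$ and $p^\pm/K$ converge. Let $y_0\in(0,1)$, and let $h>0$ be small. There are amplitudes $b^\pm$ for $p^\pm$, with $b^+$ independent of $y_0$, such that in the variable $\tau=2\nu Kt$
$$b^+b^-\to\Phi\quad\text{in }(L^1\cap L^2)\big(\R_+;H^1(0,1)\big).$$
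Here $\Phi\neq0$ is smooth, has compact support in $\{\tau>0,\ |y-y_0|<h\}$, and satisfies $\Re\Phi\ge\frac12|\Phi|$.
\end{lemma}

\begin{proof}
Extend $U$ to a function in $C_c^\infty(\R)$, and take $0\le\beta\in C_c^\infty(-h,h)$, $\beta\ne0$. Set $b^\pm=e^{\mp|p^\pm|y}A^\pm(\tau,y)$. The equation in \eqref{squire} becomes
$$A^\pm_\tau\pm\frac{|p^\pm|}KA^\pm_y+\frac{\ii k^\pm}{2\nu K}UA^\pm=\frac1{2K}A^\pm_{yy}.$$
We solve it on the whole line, with $A^+(0,y)=\beta(y+2)$ and $A^-(0,y)=\beta(y-2-2y_0)$. These data vanish near $[0,1]$, so on $[0,1]$ the extension by zero to $t<0$ is smooth.

The functions $e^{\mp y}A^\pm$ solve equations of the same form, with an additional damping coefficient that tends to $1$. By energy estimates their $H^s(\R)$ norms are $O(e^{-\tau/2})$ for every $s$, uniformly for large $K$. The energy estimate for the difference then gives convergence in $H^1$, on bounded $\tau$-intervals, to the solutions of the limiting transport equations.

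The limits of $A^+$ and $A^-$ are $\beta(y-\tau+2)$ and $\beta(y+\tau-2-2y_0)$, multiplied by smooth phases that do not depend on $\beta$. Their product is supported in $|y-y_0|+|\tau-2-y_0|<h$. The positive factor $e^{(|p^-|-|p^+|)y}$ converges as well. For small $h$, the inequality for $\Re\Phi$ holds after $b^-$ is multiplied by a unimodular constant.
\end{proof}

\noindent\textbf{2. The case $m=0$.} Here $v=0$, the components $u,w$ solve the heat equation, and $\theta_t=\rho(\cL\theta)''$. So $\cE_0$ has the basis $(0,e_j)$, $\lambda_j\ge0$, with coordinates $\int\theta\psi_j$. The $\cE_0$ component of $J\bB(X,X)$ has the coordinates
\begin{equation}\label{drift}
q_j(X)=\int_0^\infty e^{-\lambda_jt}\int\big(v\theta\psi_j'+3\rho\alpha\varphi_*\theta^2\psi_j''\big)\,dt .
\end{equation}
If $\cE_0=\{0\}$ we put $X_1=0$ and pass to the next case.

By Lemma \ref{sign}, the vectors $\big(-\varphi_*'(y)\psi_j'(y)\big)_j$, $0<y<1$, lie in no closed half-space bounded by a hyperplane through $0$. Hence finitely many of them, at points $y_1,\dots,y_N$, generate $\cE_0$ as a convex cone. This property is stable under small perturbations of the vectors.

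Let $K\to\infty$ in $\frac{2\pi}{L_2}\mathbb N$, and let $k_1<\dots<k_N$ be the first points of $\frac{2\pi}{L_1}\mathbb N$ above $K$. Along a subsequence all $k_i-K$ converge. Apply Lemma \ref{collide} with $p^+=(0,K)$, $p^-=(k_i,0)$ and $y_0=y_i$. We obtain one streamwise wave $W^0$, with real amplitude $b^+$, spanwise waves $W^i$ with amplitudes $b_i^-$, and limits $\Phi_i$. Put $Z^i=2\mathcal G\bB(W^0,W^i)$. Its wave vectors $(\pm k_i,\pm K)$ are high, so $Z^i(0)=0$.

If $W^0=(u,0,0)$ and $W^i=(0,0,w)$, the force is $-(wu_z,0,uw_x)$. It enters the equation for $\Delta v$ as $2\partial_y(u_zw_x)$. Thus the components $(v,\theta)$ of $Z^i$ are
$$2K^2k_i^2\sin(Kz)\,\Re\big(\ii(\hat v,\hat\theta)e^{\ii k_ix}\big),$$
where $(\hat v,\hat\theta)$ solves \eqref{OS} with $m=(k_i,K)$, $f=\partial_y(b^+b_i^-)$ and $g=0$. Since $\partial_t=2\nu K\partial_\tau$, the pair
$$\Big(-\frac{\partial_y\Phi_i}{\nu Q^4},\ \frac{\varphi_*'\,\partial_y\Phi_i}{\nu\rho\varepsilon Q^8}\Big)$$
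solves \eqref{OS} with $f=\partial_y\Phi_i+O(K^{-1})$ and $g=O(K^{-6})$ in $L^2(d\tau\,dy)$. Lemma \ref{high}, applied to the difference, gives
$$\nu Q^4\hat v\to-\partial_y\Phi_i,\qquad\nu\rho\varepsilon Q^8\hat\theta\to\varphi_*'\,\partial_y\Phi_i\qquad\text{in }L^2(d\tau\,dy).$$
In \eqref{drift} the term with $\theta^2$ is smaller by a factor $Q^{-4}$, and $e^{-\lambda_j\tau/(2\nu K)}\to1$ boundedly. Therefore
$$q_j(Z^i)=c_{i,K}\Big(-\iint|\partial_y\Phi_i|^2\varphi_*'\psi_j'\,dy\,d\tau+o(1)\Big),\qquad c_{i,K}>0 .$$
We fix $h$ small and then $K\geq Q_0$ large, so that the vectors $q(Z^i)$ generate $\cE_0$ as a convex cone.

For $s\in[0,\infty)^N$ put $X_1=W^0+\sum_i\sqrt{s_i}\,W^i$. The spanwise waves do not depend on $z$, so they do not interact with one another. Also, the $Z^i$ have distinct wave vectors. Hence
\begin{equation}\label{Z2}
Z_2:=\mathcal G\bB(X_1,X_1)=\sum_i\sqrt{s_i}\,Z^i,\qquad q(Z_2)=\sum_is_i\,q(Z^i).
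\end{equation}
The map $s\mapsto q(Z_2)$ has a continuous right inverse. Indeed, it suffices to express each basis vector of $\cE_0$, and its opposite, as a nonnegative combination of the $q(Z^i)$.

\medskip
\noindent\textbf{3. The case of low $m$.} A \emph{pair} consists of two Squire waves $W^\pm$ whose wave vectors have a low sum $p^++p^-$.

\begin{lemma}\label{low}
For every $R\ge Q_0$, the vectors $J\bB(W^+,W^-)$, taken over the pairs with $|p^\pm|\ge R$, span $\cE_1$.
\end{lemma}

\begin{proof}
The span lies in $\cE_1$ and is invariant under translations in $\mathbf x$. Delaying a pair by $t_0>0$ multiplies its vector by $e^{-t_0\bA}$, so the span is also invariant under $\bA$. Suppose that it is a proper subspace. Then it is orthogonal to an eigenvector $(\mathbf z(y),\vartheta(y))e^{\ii m\cdot\mathbf x}$ of $\bA^*$, with $m$ low and with an eigenvalue $\bar\lambda$ such that $\Re\lambda\ge0$.

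When $p^++p^-=m$, the coefficient of $e^{\ii m\cdot\mathbf x}$ in $(W^+\cdot\nabla)W^-+(W^-\cdot\nabla)W^+$ is
$$\tfrac{\ii}4\,b^+b^-\,\big((p^+)^\perp\cdot m\big)\,(p^--p^+)^\perp .$$
Take a wave vector $p^0$ not parallel to $m$. Let $p^+$ run through its positive multiples, and put $K=|p^+|$, $p^-=m-p^+$. Orthogonality gives
$$\iint e^{-\lambda t}\,b^+b^-\,(p^--p^+)^\perp\cdot\bar{\mathbf z}\,dy\,dt=0 .$$
By Lemma \ref{collide}, $\iint\Phi\,(p^0)^\perp\cdot\bar{\mathbf z}\,dy\,d\tau=0$. Letting $h\to0$, we find $(p^0)^\perp\cdot\mathbf z(y_0)=0$ for every $y_0$. Two independent choices of $p^0$ show that the tangential components of $\mathbf z$ vanish. Incompressibility and the boundary condition then give $\mathbf z=0$.

The first component of the eigenvalue equation now says that $\varphi_*'\vartheta e^{\ii m\cdot\mathbf x}\ey$ is a gradient. Since $m\ne0$, this forces $\vartheta=0$, a contradiction.
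\end{proof}

Using the lemma repeatedly, we choose pairs $W^\pm_r$ such that the vectors $2J\bB(W_r^+,W_r^-)$ form a basis of $\cE_1$. We take the wave vectors of each pair at least three times as long as all those used before, including those of $X_1$. For real numbers $c_r$ put $X_2=\sum_r(W_r^++c_rW_r^-)$. Different pairs interact only in high modes, so
\begin{equation}\label{X2}
J\bB(X_2,X_2)=2\sum_rc_r\,J\bB(W_r^+,W_r^-).
\end{equation}
The terms $\bB(X_1,X_1)$, $\bB(X_1,X_2)$ and $\bB(X_2,Z_2)$ contain only high modes. So does $\bB(X_1,Z_2)$, because each of its wave vectors has first component $\pm k_i$ or second component $\pm K$. All four terms are annihilated by $J$.

\medskip
\noindent\textbf{4. The nonlinear system.} Fix $\eta>0$ so small that the finitely many waves above belong to $\mathcal Z$. Put
$$Z_3=2\mathcal G\bB(X_1,X_2+Z_2),\qquad f_4=\bB(X_2+Z_2,X_2+Z_2)+2\bB(X_1,Z_3).$$
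Since $X_1$ and $X_2$ have $v=\theta=0$, formula \eqref{drift} and its polarization show that the $\cE_0$ component of $Jf_4$ is $q(Z_2)$. The part of $\bB(X_1,Z_3)$ that involves $X_2$ contains only high modes. Indeed, its wave vectors are sums of one from $X_2$ and two from $X_1$. So the $\cE_1$ component of $Jf_4$ is \eqref{X2} plus a continuous function of $s$ alone. By \eqref{Z2} and \eqref{X2}, we can therefore choose $(s,c)$ as a continuous function of $\mathbf b\in\cE$ so that $Jf_4=\mathbf b$.

Let $\delta=a^{1/4}>0$, and let $\mathbf b$ range over the closed ball of $\cE$ of radius $1+\|\Pi\|_{\mathcal V\to\mathcal V}$. For small $\delta$, the contraction principle gives a solution $Z=O(\delta^2)$ in $\mathcal Z$, continuous in $\mathbf b$, of
$$Z=e^{t\bA}(I-\Pi)X^o+\mathcal G\bN(X),\qquad X=\delta X_1+\delta^2X_2+Z .$$
Then $X$ solves \eqref{sys}, with the traces of $\delta X_1+\delta^2X_2$ as controls, and it obeys the required bounds. Its initial value is $(I-\Pi)X^o-J\bN(X)$.

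Two substitutions in the equation for $Z$ give $Z=\delta^2Z_2+\delta^3Z_3+O(\delta^4)$. The cubic part of $\bN$ involves only $\theta=O(\delta^2)$. Hence, uniformly in $\mathbf b$,
$$\bN(X)=\delta^2\bB(X_1,X_1)+2\delta^3\bB(X_1,X_2+Z_2)+\delta^4f_4+O(\delta^5),$$
and $J\bN(X)=\delta^4\mathbf b+O(\delta^5)$. Thus the continuous map
$$\mathbf b\mapsto\mathbf b-\delta^{-4}\big(J\bN(X)+\Pi X^o\big)$$
sends the ball into itself. By Brouwer's theorem it has a fixed point, and there $X(0)=X^o$. \hfill$\Box$

\section{Weighted estimates and the obstruction}

The assumption $n\ge3$ is used only in the following lemma. It provides an unstable mode which the two walls push in the same direction.

\begin{lemma}\label{wall}
If $n\ge3$, there is an eigenpair $(\lambda,e)$ with $\lambda>0$, $e(0)\varphi_*''(0)>0$ and $e(1)\varphi_*''(1)>0$.
\end{lemma}

\begin{proof}
Let $\beta=(n-2)\pi/n\in(0,\pi)$. Let $\mathcal X$ be the space of even $2$-periodic $H^1$ functions with
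$$f(y+\tfrac1n)+f(y-\tfrac1n)=2\cos\beta\,f(y).$$
Its elements have mean zero. It is an eigenspace of a symmetric operator which commutes with $\partial_y^2$ and $\cL$, so it reduces both.

The function $f$ equal to $\cos((i-\frac12)\beta)\,|\varphi_*'|$ on $(\frac{i-1}n,\frac in)$, $i\in\mathbb Z$, belongs to $\mathcal X$. Since $\cL\varphi_*'=0$, we have $\cB(f)=0$. If $\cB$ were nonnegative on $\mathcal X$, then $\cL f=0$ and $f$ would be smooth. But $f$ has a corner at $0$. By \eqref{spec}, $\mathcal X$ therefore contains an eigenfunction $e$ with $\lambda>0$, and $\cB(e)<0$.

The recurrence and evenness give $e(i/n)=e(0)\cos i\beta$. On each lap, $|\varphi_*'|$ is the Dirichlet ground state of $\cL$, with eigenvalue $0$. So $e(0)=0$ would imply $\cB(e)\ge0$. Hence $e(0)\ne0$. Finally $e(1)=(-1)^ne(0)$ and $\varphi_*''(1)=(-1)^n\varphi_*''(0)$, and it remains to choose the sign of $e$.
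\end{proof}

\noindent\textit{\textbf{Proof of Theorem \ref{t2}.}} We take the eigenpair of Lemma \ref{wall} as $(\lambda_1,e_1)$, and put $a_j(t)=\int\theta\psi_j$. Implicit constants may depend on the coefficients, $C_U$, $\varphi_*$, $M$ and $j$. They do not depend on $\delta\le1$, the solution or the periods. In the Sobolev inequalities this is so because each period has a multiple in $(\pi,2\pi]$.

For a spatial norm $\|\cdot\|_Y$ write $\tn f_Y^2=\int_0^\infty e^{-\lambda t}\|f\|_Y^2dt$; the default is $Y=L^2$. Put
$$N_i=\tn\theta_{H^i},\qquad P=\int_0^\infty e^{-\lambda t}\|\bu\|_{L^4(\cO_d)}^4dt,\qquad E=N_1+\delta N_2+P^{1/2}.$$
\emph{In case (i) we set $P=0$ instead.} The Neumann condition and $\int\theta=0$ give $\|\theta\|_{H^2}\lesssim\|\Delta\theta\|$, and
\begin{equation}\label{GN}
\|\nabla\theta\|_{L^4}^2\lesssim\|\theta\|_{L^\infty}\|\theta\|_{H^2}\le\delta\|\theta\|_{H^2},\qquad\|\sigma\|\lesssim\|\theta\|_{H^1}+\delta\|\theta\|_{H^2}.
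\end{equation}

\noindent\textbf{Step I.} We replace $a_j$ by a functional which does not see the velocity near the walls.

Both $\psi_j$ and $\varphi_*$ are analytic functions of $y^2$ near $0$. Also $\varphi_*''(0)\ne0$, and $\varphi_*'\neq0$ on $(0,\frac1{2n}]$. So there is $g_j^0\in C^\infty(\R)$ with $\psi_j=g_j^0(\varphi_*)$ on $[0,\frac1{2n}]$. Likewise $\psi_j=g_j^1(\varphi_*)$ on $[1-\frac1{2n},1]$. By Lemma \ref{wall}, $\psi_1'/\varphi_*'$ has negative limits at both walls. Fix $d<\frac1{10n}$ such that it is negative within distance $5d$ of them.

Let $\chi_0$ be smooth, with values in $[0,1]$, equal to $1$ for $y\le4d$ and to $0$ for $y\ge5d$. Let $\chi_1(y)=\chi_0(1-y)$. Omitting the index $j$, define
\begin{gather*}
g(y,s)=\chi_0g^0(s)+\chi_1g^1(s)+(1-\chi_0-\chi_1)\big(\psi(y)+\varphi_*(y)-s\big),\\
G(y,s)=\int_{\varphi_*(y)}^sg(y,s')\,ds',\qquad V(t)=\int G(y,\varphi).
\end{gather*}
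Put $m(y)=g_s(y,\varphi_*(y))$ and $\ell(y)=g_y(y,\varphi_*(y))$. Then $g(y,\varphi_*)=\psi$, and $g_y$ vanishes outside $\cO_{4d}$. For $j=1$ we have $m<0$ on $[0,1]$.

Since $\mathbf V$ is divergence free and tangent to the walls, and $\partial_y[g(y,\varphi)]=\mu_y=0$ on the walls,
$$V'=\int v\,G_y(y,\varphi)+\rho\int\mu\,\Delta[g(y,\varphi)] .$$
Here $G_y(y,\varphi)=-\psi\varphi_*'+\ell\theta+O(\theta^2)$. The first term contributes nothing because $\langle v\rangle=0$, and the remainder vanishes outside $\cO_{4d}$. By \eqref{GN},
$$\big\|\Delta[g(y,\varphi)]-\psi''-m\Delta\theta\big\|\lesssim\|\theta\|_{H^1}+\delta\|\theta\|_{H^2}.$$
Moreover $\mu=-\varepsilon\Delta\theta+O(|\theta|)$, and $\rho\int\mu\psi_j''=\lambda_ja_j+O(\|\theta\|^2)$ by \eqref{spec}. Altogether,
\begin{equation}\label{V}
V_j'=\lambda_ja_j+\int\ell_jv\theta-\rho\varepsilon\int m_j|\Delta\theta|^2+O\big(\|\theta\|_{H^1}\|\theta\|_{H^2}+\delta\|\theta\|_{H^2}^2\big).
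\end{equation}
For small $\delta$ this gives $V_1'\ge c\|\theta\|_{H^2}^2-C$. As $V_1$ is bounded,
\begin{equation}\label{uloc}
\sup_{t\ge0}\int_t^{t+1}\|\theta\|_{H^2}^2\,dt'\lesssim1 .
\end{equation}
In particular $E$ is finite.

\medskip
\noindent\textbf{Step II.} We estimate the motion in the interior by means of $\theta$. The velocity $v$ itself is not estimated, since its harmonic part may oscillate rapidly in time.

Let $\nabla_h=(\partial_x,\partial_z)$ and $(R_x,R_z)=\nabla_h|\nabla_h|^{-1}$, extended by zero to functions of $y$ alone. For a vector field $f$ let $\mathcal Rf=R_xf_3-R_zf_1$. Define
$$\xi(t)=\int_0^te^{-(t-t')}v(t')\,dt',\qquad\zeta=|\nabla_h|^{-1}\Delta v=\mathcal R\curl\bu,$$
and $Y(r)=\tn\zeta_{L^2(\cO_r)}+\tn\xi_{H^1(\cO_r)}$.

\begin{lemma}\label{interior}
$Y(3d)\lesssim E$.
\end{lemma}

\begin{proof}
Extend $\bu,\xi,\zeta$ by zero to $t<0$. For a cutoff $\chi(y)$ supported in $\cO_d$, the equation for $\Delta v$ gives
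\begin{equation}\label{zeta}
(\partial_t-\nu\Delta)(\chi\zeta)=\chi\big[\mathcal R\curl\dv(\sigma-\bu\otimes\bu)-U\zeta_x+U''R_xv\big]-2\nu(\chi'\zeta)_y+\nu\chi''\zeta .
\end{equation}
We use the Fourier transform in space, with $y\in\R$ and dual variable $\mathbf k$, and the Laplace transform in time on the line $\Re s=\lambda/2$. There $|s+\nu|\mathbf k|^2|$ is comparable to $\Lambda^2:=1+|s|+|\mathbf k|^2$.

Testing $\Delta\xi=|\nabla_h|(\partial_t+1)^{-1}\zeta$ with $\chi^2\xi$ yields
\begin{equation}\label{cacc}
\tn{\chi\nabla\xi}\lesssim\tn{\chi\zeta}+\tn{\chi'\xi}.
\end{equation}
By \eqref{held} and \eqref{uloc}, the right side of \eqref{zeta} has finite norm $\tn\cdot_{H^{-2}}$. Hence $\tn{\chi\zeta}<\infty$, and $Y(2d)<\infty$.

Now let $2d\le r<r+2h\le3d$, and put $\Xi=\tn\xi_{L^2(\cO_{r+h})}$. Take standard cutoffs $\tilde\chi$ and $\chi$. The first is supported in $\cO_r$ and equals $1$ on $\cO_{r+h}$. The second is supported in $\cO_{r+h}$ and equals $1$ on $\cO_{r+2h}$.

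Since $\theta_{\neq}(0)=0$, the equation for $\theta$ gives
$$\varphi_*'\xi=-\theta_{\neq}+(\partial_t+1)^{-1}\big[\theta-\dv((U\ex+\bu)\theta)+\rho\Delta\mu\big]_{\neq}.$$
As $\|\bu\theta\|_{L^2(\cO_d)}\lesssim\|\theta\|_{H^1}$, we get $\tn{\tilde\chi\varphi_*'\xi}_{H^{-3}}\lesssim h^{-3}E$. We also have $\tn{\tilde\chi\xi}_{H^1}\lesssim h^{-1}Y(r)$. The zeros of $\varphi_*'$ are simple, and $\int\varphi_*''^2f^2=-\int\varphi_*'(\varphi_*''f^2)_y$. Therefore $\|f\|^2\lesssim\|\varphi_*'f\|\,\|f\|_{H^1}$. Apply this to $f=\tilde\chi\xi$, and interpolate $\varphi_*'f$ between $H^{-3}$ and $H^1$. The result is
\begin{equation}\label{Xi}
\Xi\lesssim h^{-2}Y(r)^{7/8}E^{1/8}.
\end{equation}

We claim that the right side of \eqref{zeta} can be written as $f_1+f_2+(\partial_t+1)f_3$, where
\begin{equation}\label{split}
\tn{f_1}_{H^{-2}}\lesssim h^{-2}E,\qquad\tn{f_2}_{H^{-3/2}}\lesssim h^{-5}(Y(r)+E),\qquad\tn{f_3}\lesssim h^{-3}\Xi .
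\end{equation}
The term with $\sigma$ goes into $f_1$, by \eqref{GN}. The terms with $\zeta$ go into $f_2$, and $\chi U''R_x\xi$ goes into $f_3$. It remains to place the term with $\bu\otimes\bu$.

\smallskip
\noindent\textbf{Case a).} If $P$ is given by its integral, this term goes into $f_1$.

\smallskip
\noindent\textbf{Case b).} Let the solution be independent of $z$, and put $\omega=v_x-u_y$. Then $\zeta=R_x\omega$, so $\zeta$ and $\omega_{\neq}$ have the same $L^2$ norm at each level $y$. The term in question is $-\chi R_x\dv(\bu\omega)$. The mean flow satisfies
$$\langle u\rangle_t-\nu\langle u\rangle_{yy}=\langle\sigma_{12}\rangle_y-\langle uv\rangle_y,\qquad-\langle uv\rangle_y=\langle v\omega_{\neq}\rangle .$$
Let $u^f$ solve the heat equation with this source on $(r,1-r)$, with zero initial and boundary values. Using either form of the source, and $L^1\subset H^{-1}$ in one dimension, we get
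$$\tfrac d{dt}\|u^f\|^2+\nu\|u^f_y\|^2\lesssim\|\sigma\|^2+\min\big(1,\|\zeta\|_{L^2(\cO_r)}^2\big).$$
Thus $\tn{u^f_y}\lesssim Y(r)+E$. By \eqref{uloc}, also $\sup_t\|u^f\|\lesssim1$.

The difference $u^c=\langle u\rangle-u^f$ solves the homogeneous heat equation, starts from zero, and is bounded in $L^2(r,1-r)$. Interior estimates give $|\partial_y^iu^c|\lesssim h^{-i-1}$ on $\cO_{r+h}$ for $i\le4$. Since $v=(\partial_t+1)\xi$,
$$\dv(\bu\omega)=\dv\big(\bu(\omega_{\neq}-u^f_y)\big)+\nu\xi\,\partial_y^4u^c-(\partial_t+1)(\xi u^c_{yy}).$$
The first two terms go into $f_2$; for the first we use \eqref{held} and the embedding $L^{4/3}\subset H^{-1/2}$ in two dimensions. The last term goes into $(\partial_t+1)f_3$. This proves \eqref{split}.

\smallskip
From $\zeta=(\partial_t+1)|\nabla_h|^{-1}\Delta\xi$ we obtain $\tn{\Lambda^{-4}(\chi\zeta)}\lesssim h^{-2}\Xi$. We use this bound where $\Lambda\le R$, and \eqref{zeta}, \eqref{split} where $\Lambda>R$. Together with \eqref{cacc}, this gives for every $R\ge1$
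$$Y(r+2h)\lesssim R^4h^{-3}\Xi+h^{-2}E+R^{-1/2}h^{-5}(Y(r)+E).$$
Take for $R$ a large multiple of $h^{-10}$, and apply \eqref{Xi} and Young's inequality. For some fixed $p>0$ we arrive at
$$Y(r+2h)\le\tfrac12Y(r)+Ch^{-p}E .$$
We finish by the usual iteration \cite{GG}. Start from $r=2d$ and use $h_i=\frac d2(1-\varsigma)\varsigma^i$, $i\ge0$, where $\varsigma<1$ and $\varsigma^p>\frac12$. Since $Y(2d)<\infty$, we get $Y(3d)\le C\sum_i2^{-i}h_i^{-p}E\lesssim E$.
\end{proof}

\noindent\textbf{Step III.} We show that $\int\ell v\theta$ is a time derivative, up to terms of lower order. Put
$$\mathcal D(t)=\|\theta\|_{H^1}^2+\|\zeta\|_{L^2(\cO_{3d})}^2+\|\xi\|_{L^2(\cO_{3d})}^2 .$$
By Lemma \ref{interior}, $\int_0^\infty e^{-\lambda t}\mathcal D\,dt\lesssim E^2$.

Let $\varrho$ be a radial mollifier on $\R^3$ supported in the ball of radius $d$, and write $f^\flat=\varrho*f$. By Newton's theorem, $v-v^\flat$ is the convolution of $\Delta v=|\nabla_h|\zeta$ with a kernel supported in the same ball. Its symbol is $(\hat\varrho(\mathbf k)-1)/|\mathbf k|^2$. Hence
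$$\|v-v^\flat\|_{L^2(\cO_{4d})}\lesssim\|\zeta\|_{L^2(\cO_{3d})},\qquad\|\xi^\flat\|_{C^3(\cO_{4d})}\lesssim\|\xi\|_{L^2(\cO_{3d})}.$$
Define $H=\int\ell\xi^\flat\theta+\frac12\int\ell\varphi_*'(\xi^\flat)^2$. From $\xi^\flat_t=v^\flat-\xi^\flat$ and the equation for $\theta$,
$$\int\ell v\theta-H'=\int\ell\,(v-v^\flat+\xi^\flat)(\theta+\varphi_*'\xi^\flat)-\int\theta\,(U\ex+\bu)\cdot\nabla(\ell\xi^\flat)-\rho\int\mu\,\Delta(\ell\xi^\flat).$$
After one integration by parts in the last term, the right side is $O(\mathcal D)$.

The functions $\Psi_j=V_j-H_j$ are bounded, and $\Psi_j=a_j+O(\mathcal D)$. By \eqref{V},
\begin{equation}\label{Psi}
\Psi_j'=\lambda_j\Psi_j-\rho\varepsilon\int m_j|\Delta\theta|^2+O\big(\mathcal D+\|\theta\|_{H^1}\|\theta\|_{H^2}+\delta\|\theta\|_{H^2}^2\big).
\end{equation}
Also $\Psi_j(0)=O(a)$, $\Psi_1(0)=a+O(a^2)$ and $a\lesssim\delta$. Take $j=1$, multiply by $e^{-\lambda t}$ and integrate. Since $m_1<0$, for small $\delta$ we get $a+N_2^2\lesssim E^2+N_1N_2+\delta N_2^2$. As $N_1^2\lesssim N_0N_2$, there is $C_1$, independent of all sufficiently small $\delta$, such that
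\begin{equation}\label{almost}
a+N_2^2\le C_1\big(\tn{\langle\theta\rangle}^2+\tn{\theta_{\neq}}^2+P\big).
\end{equation}

\noindent\textbf{Step IV.} We remove $\langle\theta\rangle$ from \eqref{almost}. A function of $y$ of mean zero which is orthogonal to all $\psi_j$ vanishes. By the compactness of $H^2(0,1)\subset L^2(0,1)$, there are $j_0$ and $C_2$ such that
\begin{equation}\label{ehr}
\|\langle\theta\rangle\|^2\le\frac1{2C_1}\|\theta\|_{H^2}^2+C_2\sum_{j\le j_0}a_j^2 .
\end{equation}
We claim that, for each $j$,
\begin{equation}\label{aj}
\int_0^\infty e^{-\lambda t}a_j^2\,dt\lesssim\delta\,(a+N_2^2+P).
\end{equation}
We know that $|a_j|\lesssim\delta$. By \eqref{Psi}, $\Psi_j'=\lambda_j\Psi_j+r_j$, with
$$\int_0^\infty e^{-\lambda t}\big(|r_j|+|\Psi_j-a_j|\big)dt\lesssim N_2^2+P .$$

If $\lambda_j\ne\lambda$, we integrate the derivative of $e^{-\lambda t}|\Psi_j|$ and find
$$|\lambda_j-\lambda|\int_0^\infty e^{-\lambda t}|\Psi_j|\,dt\le|\Psi_j(0)|+\int_0^\infty e^{-\lambda t}|r_j|\,dt .$$
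Then \eqref{aj} follows from $a_j^2\lesssim\delta|a_j|$.

If $\lambda_j=\lambda$, let $\Theta(s)=s^2$ for $|s|\le\delta$ and $\Theta(s)=2\delta|s|-\delta^2$ otherwise. Then $s\Theta'-\Theta=\min(s^2,\delta^2)$ and $|\Theta'|\le2\delta$. Integrating the derivative of $e^{-\lambda t}\Theta(\Psi_j)$ gives
$$\lambda\int_0^\infty e^{-\lambda t}\min(\Psi_j^2,\delta^2)\,dt\le2\delta\int_0^\infty e^{-\lambda t}|r_j|\,dt .$$
Now \eqref{aj} follows from $a_j^2\lesssim\min(\Psi_j^2,\delta^2)+\delta|\Psi_j-a_j|$.

For small $\delta$, relations \eqref{almost}--\eqref{aj} yield
\begin{equation}\label{final}
a+N_2^2\lesssim\tn{\theta_{\neq}}^2+P .
\end{equation}
This proves \eqref{main}, and also the assertion in case (i).

\medskip
\noindent\textbf{Step V.} In case (ii) we prove that $P\lesssim\delta^2N_0^2$, so that $P$ is absorbed by the left side of \eqref{final}.

Let $\gamma(t)$ be the largest supremum norm, at time $t$, of the space-time derivatives of $\theta$ of order at most $8$. By the equation for $\theta$, the derivatives of $\varphi_*'v$ of order at most $4$ are $O(\gamma)$. Division by $\varphi_*'$ costs one derivative, so those of $v$ of order at most $3$ are $O(\gamma)$. The equation for $v$ then gives $q_{yy}=O(\gamma)$. Taking the divergence of the momentum equation and using $u_x+w_z=-v_y$, we obtain
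$$q_{xx}+q_{zz}=2(u_xw)_z-2(u_zw)_x+O(\gamma).$$
Thus $\|q_z\|\lesssim\delta\|w\|+\gamma$.

Let $u^0$ be the mean of $u$ in $x$. Both $w$ and $u^0$ vanish on the walls. The equation for $u^0$ contains no pressure, and its convective terms are the $x$-means of $(uv)_y$ and $(uw)_z$. For small $\delta$, the energy $\mathcal K=\|w\|^2+\|u^0\|^2$ therefore satisfies
$$\mathcal K'+\nu\mathcal K\le C\gamma^2,\qquad\mathcal K(0)=0 .$$
It follows that $(\mathcal K^{3/2})'\le C\gamma^3$, and so $\int_0^\infty e^{-\lambda t}\mathcal K^{3/2}dt\lesssim\int_0^\infty e^{-\lambda t}\gamma^3dt$.

Since $u_x=-v_y-w_z$, we have $\|\bu\|_{H^1}\lesssim\gamma+\|(w,u^0)\|_{H^2}$. Interpolation between $L^2$ and $H^8$ gives $\|(w,u^0)\|_{H^2}^4\lesssim\delta\mathcal K^{3/2}$. Hence
$$P\lesssim\delta\int_0^\infty e^{-\lambda t}\gamma^3dt .$$
On each space-time slab $i<t<i+1$, Sobolev embedding in four variables and interpolation give
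$$\sup\gamma^3\lesssim\|\theta\|_{H^{11}}^3\lesssim\|\theta\|_{L^2}^2\|\theta\|_{H^{33}}\lesssim\delta\|\theta\|_{L^2}^2 ,$$
with all norms taken over the slab. Summing with the weights $e^{-\lambda i}$, we obtain $P\lesssim\delta^2N_0^2$. \hfill$\Box$

\medskip
\noindent\textit{\textbf{Proof of Corollary \ref{cor}.}} If $L_1,L_2\le L_0$, then $\|\theta_{\neq}\|\le(L_0/2\pi)^2\|\theta_{xx}+\theta_{zz}\|$. The constant in \eqref{main} does not depend on the periods. So for small $L_0$ the term with $\theta_{\neq}$ is absorbed by the left side. In cases (i) and (ii) this leaves $a\le0$, which is false. In general it leaves $a\le C\lambda^{-1}\sup_t\|\bu(t)\|_{L^4(\cO_d)}^4$. \hfill$\Box$

\end{document}
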